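# Learning Equilibrium under Persistent Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how close pure learning algorithms for a repeated first-price auction can come to equilibrium when monitoring fails at a small, evenly spread fraction $\rho$ of the stages. With a large number $m$ of bid increments and at most $1/\rho$ bidders, the least attainable gain from deviating, per stage and over all long horizons, is $\Theta(\min\{\rho^2m^2,\rho^{3/2}m\})$.

## 1 INTRODUCTION

An organizer who hands learning algorithms to selfish agents needs the agents to keep using them. Brafman & Tennenholtz (2004) formalized this as *learning equilibrium*: whichever game is being played, nobody gains by switching algorithms. Ashlagi, Monderer, & Tennenholtz (2006), henceforth AMT, required the equilibrium to survive mistakes of the agents and failures of the monitoring devices. They applied this notion to the repeated first-price auction of Hon-Snir, Monderer, & Sela (1998), assuming that failures stop after finitely many stages. We ask how much of their guarantee can be kept when failures are rare but never stop.

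Ex post equilibria of repeated games were characterized by Hörner & Lovo (2009) and Hörner, Lovo, & Tomala (2011). Fudenberg & Yamamoto (2010) allow unknown monitoring and prove folk theorems under identifiability conditions. In our setting a deviation at a failed stage may leave no trace. This pushes play towards one-stage equilibrium, much as in the anti-folk theorem of Pai, Roth, & Ullman (2014). Correlated equilibria of the one-stage auction with known values were studied by Feldman, Lucier, & Nisan (2016), and sharp revenue bounds for approximate ones were obtained by Agrawal (2026) and Chemla (2026). With known values, however, one can ignore the signals and repeat an exact equilibrium. Our obstacle comes from learning: a bidder can first misrepresent her value and then exploit the failures. We know of no earlier bounds on its size.

Our results fall into three parts.

First, we construct algorithms against which a deviator gains $O(\min\{\rho^2m^2,\rho^{3/2}m\})$ per stage, when failures have a small rate $\rho$ and are evenly spread. This is far less than $\rho m$, although the deviator knows the failures in advance and each stage can be worth $m$.

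Second, we prove a matching lower bound for all pure algorithms, for large $m$ and at most $1/\rho$ bidders. Randomization saves at most a factor $O(\log(1/\rho))$. These bounds compare payoffs at every long horizon. Under AMT's weaker comparison of lower limits, the optimum for pure algorithms is $\Theta(\rho^2)$ as $\rho\to0$, in every fixed auction with $n$ bidders and $m>3n$. In particular, their exact guarantee is then impossible at any positive failure rate.

Third, we let failures be arbitrarily timed. In the range of our main lower bound, the optimum for pure algorithms rises to $\Theta(\rho m)$, and a common random seed restores the smaller bound.

## 2 APPROXIMATE LEARNING EQUILIBRIUM IN REPEATED AUCTIONS

### 2.1 The Repeated Auction

We use AMT's model, with values and bids shifted to start at zero. There are $n\ge2$ bidders, and values and bids lie in $V=\{0,\dots,m\}$, where $m\ge2$. A *state* is a vector $v\in V^n$. It stays fixed, and bidder $i$ is told $v_i$.

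For a bid profile $x$, let $M(x)$ be the highest bid. Let $q_i(x)=1/k$ if $i$ is one of $k$ highest bidders, and $q_i(x)=0$ otherwise. The payoff of $i$ when her value is $z$, and her best-reply payoff, are
$$u_i(z,x)=q_i(x)(z-M(x)),\qquad B_i(z,x)=\max_{b\in V}u_i(z,b,x_{-i}).$$
We call $B_i-u_i$ her *regret*. Note that
$$B_i(z,x)\ge\max\{0,\,z-M(x)-1\},\qquad 0\le B_i-u_i\le m.$$
After each stage, the correct monitoring device tells everybody the winning bid and the number of bidders who made it.

A pure strategy maps a bidder's value, past bids and past signals to a bid. In a *randomized* profile each bidder also has a random input. The inputs may have any joint distribution, which does not depend on the state or on the failures.

### 2.2 Persistent System Failures

A *failure pattern* $J$ assigns each bidder a signal at each stage, as an arbitrary function of the bids made so far. Its *failed stages* are those at which this function differs, for some bidder, from the correct device. Failures are not announced, and different bidders may receive different signals.

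Let $\overline F_\rho$ consist of the patterns whose failed stages have upper density at most $\rho$. Let $F_\rho\subseteq\overline F_\rho$ consist of the *evenly spread* patterns, whose failed stages have upper density at most $\rho$ within every arithmetic progression. The class $F_\rho$ contains all of AMT's patterns. If stages fail independently with probability $\rho$, then almost surely every pattern with these failed stages is in $F_\rho$.

### 2.3 The Incentive to Deviate

Given a state and a pattern, let $\gamma_i^T(f)$ be the expected average payoff of $i$ in the first $T$ stages under the profile $f$. We call $f$ an *$\varepsilon$-learning equilibrium for $F$* if, for every state, every $J\in F$, every $i$ and every strategy $g_i$,
$$\limsup_{T\to\infty}\big[\gamma_i^T(g_i,f_{-i})-\gamma_i^T(f)\big]\le\varepsilon. \tag{1}$$
We call $f$ a *weak* $\varepsilon$-learning equilibrium if it satisfies the following consequence of (1):
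$$\liminf_T\gamma_i^T(g_i,f_{-i})\le\liminf_T\gamma_i^T(f)+\varepsilon. \tag{2}$$
AMT's definition is (2) with $\varepsilon=0$ and pure strategies. Following them, we call an equilibrium *robust* if it remains one when the strategies are changed arbitrarily in finitely many initial stages.

## 3 THE PRICE OF PERSISTENT FAILURES

Put $\Phi(\rho,m)=\min\{\rho^2m^2,\rho^{3/2}m\}$. The constants in the following four theorems are absolute.

**Theorem 3.1** *For $0<\rho\le1/256$ there is a pure robust $O(\Phi(\rho,m))$-learning equilibrium for $F_\rho$. Its long-run welfare and revenue are within $O(1+\sqrt\rho\,m)$ of those of the truthful second-price auction.*

**Theorem 3.2** *There are $c,\rho_0,m_0>0$ such that the following holds for $m\ge m_0$ and $0<\rho\le\min\{\rho_0,1/n\}$. Every pure $\varepsilon$-learning equilibrium for $F_\rho$ has $\varepsilon\ge c\,\Phi(\rho,m)$. Every randomized one has*
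$$\varepsilon\ge c\min\Big\{\rho^2m^2,\ \frac{\rho^{3/2}m}{\ln(1/\rho)}\Big\}.$$

**Theorem 3.3** *If $m>3n$ and $0<\rho\le1$, every pure weak $\varepsilon$-learning equilibrium for $F_\rho$ has $\varepsilon\ge\frac{m/n-3}{m+5}\rho^2$.*

**Theorem 3.4** *(a) Let $m\ge80$ and $0<\rho\le1/n$. Every pure $\varepsilon$-learning equilibrium for $\overline F_\rho$ has $\varepsilon\ge\rho m/2000$, and there is a pure robust one with $\varepsilon=3\rho m$.*

*(b) For $0<\rho\le1/256$, bidders with a common random input have a robust $O(\Phi(\rho,m))$-learning equilibrium for $\overline F_\rho$.*

The lower bounds use only the fact that a correct signal depends on the current bids alone. They therefore hold even if the correct device announces all bids.

### 3.1 The Construction

A losing bidder can pretend to have a low value, let the price fall, and buy cheaply at failed stages. We make this unattractive by occasionally selling to the runner-up, on terms that she forfeits by pretending. Random offers are a classical source of strict incentives (Becker, DeGroot, & Marschak (1964)). Here they must be rare, since they too can be exploited at failed stages.

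Fix a rational $\tau\in[15\rho,16\rho]$, and let
$$h=\lceil\sqrt\tau\,m\rceil,\qquad K=\lceil(m-1)/h\rceil,\qquad p_a=1+ah.$$
The *level* of a value $z$ is the least $a\ge0$ with $z\le p_a$. Levels lie in $\{0,\dots,K\}$. Since $K\le2/\sqrt\tau$ and $\tau\le1/16$, we have $2K\tau\le4\sqrt\tau\le1$. A *rule* maps reported levels to a bid profile.

**Capped rules.** There is one for each cap $k\in\{1,\dots,K\}$ and each of the orders $1,\dots,n$ and $n,\dots,1$. If all levels are $0$, everybody bids $0$. Otherwise, truncate the levels at $k$. The winner is the first bidder in the order among those with the highest truncated level. She bids $p_{\theta-1}$, where $\theta$ is the least positive level with which she would win. Everybody else bids one less.

**The main rule.** If $h\ge2$, this is the rule with cap $K$ and order $1,\dots,n$. If $h=1$, everybody bids her level, except that a sole holder of the top level bids one more than the second-highest level. Apart from a boundary case, the latter is the one-stage equilibrium used by AMT.

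All these bids are below $m$. In each rule, reporting one's true level is optimal and gives a nonnegative payoff:

- In a capped rule, suppose some opponent has a positive level. Either the bidder cannot win, or she chooses between losing and paying $p_{\theta-1}$, and her true level is at least $\theta$ exactly when $z>p_{\theta-1}$. If all opponents have level $0$, she chooses between $z/n$ and $z-1$, and $z-1\ge z/n$ exactly when $z\ge2$.
- In the main rule with $h=1$, let $\alpha$ be the highest opposing level. A report $b$ earns what the bid $\min\{b,\alpha+1\}$ earns against opponents who bid their levels. For $b=(z-1)^+$, this bid is a best reply to those bids.

Consider the lottery that gives weight $\tau$ to each capped rule and $w_0=1-2K\tau$ to the main rule. Put
$$\varepsilon_0=3\tau(h-1)+2K\tau^2m.$$
If $h=1$ then $\varepsilon_0\le2\tau^2m^2$, and if $h\ge2$ then $\varepsilon_0\le7\tau^{3/2}m$. In both cases $\varepsilon_0\le7\Phi(\tau,m)=O(\Phi(\rho,m))$.

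**Example 3.5** *Let $h=1$ and $v=(7,5)$. In the main rule bidder 1 wins at price $5$. If bidder 2 reports level $0$, the price drops to $1$, and each unnoticed bid of $2$ earns her $3$. But she forfeits purchases at prices $1,2,3,4$ in four capped rules, worth $10\tau$ per stage.*

**Lemma 3.6** *Fix a bidder with value $z$ and the levels of her opponents. Let $u$ and $B$ be her expected payoff and best-reply payoff in the lottery when she reports $b$. Let $U$ be her expected payoff when she reports truthfully. Then*
$$(1-\tau)u^++\tau B\le U+\varepsilon_0.$$

**Proof:** Write $u_r,B_r,U_r$ for these quantities in rule $r$, with $r=0$ the main rule. We claim that
$$B_0\le U_0+3(h-1)+\Gamma, \tag{3}$$
where either $\Gamma=0$, or some capped rule has $u_r=0$ and $U_r=\Gamma$. Let $\alpha\ge\beta$ be the two highest opposing levels, with $\beta=0$ if $n=2$.

Suppose $\alpha\le\max\{b,\beta\}$. If $h=1$, the opponents bid their levels, so $B_0=U_0$. If $h\ge2$, all bids in the main rule are at least $p_\alpha-h-1$, and $U_0\ge(z-p_\alpha)^+$. Hence $B_0\le U_0+h+1$. In both cases (3) holds with $\Gamma=0$.

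Otherwise let $k=\max\{b,\beta\}+1\le\alpha$. Exactly one opponent has level at least $k$. In the main rule he bids $p_{k-1}$ if $h=1$, and at least $p_{k-1}-h$ if $h\ge2$. So (3) holds with $\Gamma=(z-p_{k-1})^+$. Take the rule with cap $k$ whose order puts our bidder before this opponent. There she wins exactly when she reports at least $k$, at price $p_{k-1}$. Thus $u_r=0$ and $U_r=\Gamma$, which proves the claim.

The main rule contributes at most $w_0U_0+3\tau(h-1)+\tau\Gamma$ to $(1-\tau)u+\tau B$. The capped rules contribute at most
$$\sum_{r\ne0}\tau(u_r+\tau m)\le\sum_{r\ne0}\tau U_r-\tau\Gamma+2K\tau^2m.$$
Hence $(1-\tau)u+\tau B\le U+\varepsilon_0$. Also, (3) gives $\tau B\le w_0U_0+\tau\Gamma+\varepsilon_0\le U+\varepsilon_0$. These two inequalities prove the lemma. $\square$

We enforce the lottery by a statistical test, in the tradition of Radner (1985). The test uses the entire history and ignores punishments, so that failures eventually have no effect on compliant play.

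**The RunnerUp Algorithm:**

Time is divided into blocks of $L=L_0+L_1$ slots. Here $L_0=n(K+1)$, and $L_1$ is chosen so that $\tau L_1$ is an integer and $(m+1)L_0/L\le\varepsilon_0$. Each vector of levels $a$ has a *script*, which is a bid profile for each slot.

- The $L_0$ *report slots* are indexed by pairs $(i,b)$. In slot $(i,b)$, bidder $i$ bids $1$ if $a_i=b$. All other bids are $0$.
- The $L_1$ *trading slots* are assigned to the rules in proportion to their weights. Each prescribes the bids of its rule at $a$.

A received signal is a *discrepancy with $a$* if it differs from the signal of the script of $a$, with one exception: in a trading slot, a winning bid of $m$ is never a discrepancy.

After $k\ge1$ blocks, bidder $j$ *confirms* $a$ if $a_j$ is her own level and she has seen at most $2\rho k$ discrepancies with $a$ in each slot. Distinct scripts have different signals in some report slot, so she confirms at most one vector. She bids as follows.

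- In report slots she always follows her own level.
- If she confirms $a$ at the start of a block, she follows the script of $a$ in its trading slots. Otherwise she bids $m$ in all of them.

**Proof of Theorem 3.1:** Fix a state, a pattern in $F_\rho$, and an arbitrary finite initial phase. Call a stage *bad* if it fails or belongs to that phase. Choose $k_0\ge1/\rho$ such that the phase ends within $k_0$ blocks and, for all $k\ge k_0$, each slot is bad at most $2\rho k$ times in the first $k$ blocks.

Suppose first that everybody complies, and let $a$ be the true levels. After $k\ge k_0$ blocks, any other vector has at least $(1-2\rho)k$ discrepancies in some report slot, so nobody confirms it. From then on, each bidder either follows the script of $a$ or bids $m$ in the trading slots. New discrepancies with $a$ therefore arise only at failed stages, and each slot has at most $(\rho+o(1))k$ of them. Eventually everybody confirms $a$ and its script is played forever.

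The main rule has welfare and revenue within $O(h)$ of the second-price auction, and the other slots have frequency $O(\sqrt\tau)$. This proves the second assertion.

Now let $i$ deviate. Call a block after block $k_0$ *active* if every opponent confirms a vector at its start. In any other block after $k_0$, some opponent bids $m$ in all trading slots, and $i$ earns at most $0$ there.

Consider a window of blocks $k+1,\dots,k'$, where $k=\lceil k'/2\rceil\ge k_0$. Its length $W$ is at least $k'/3$. All vectors confirmed by opponents for blocks of the window coincide. Indeed, take two different ones and a report slot that separates them. In each of the first $k$ blocks, that slot either failed or gave one of the confirming bidders a discrepancy. Thus $k\le2\rho k+4\rho k'\le10\rho k$, which is false.

So all active blocks in the window use one script. It has the opponents' true levels and some level $b$ for $i$. Let $u,B,U$ be as in Lemma 3.6.

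Suppose that in a trading slot of an active block, $i$ earns more than the script would give her. Given the opponents' bids, the correct signal determines her payoff, so it differs from the script's signal. The winning bid is not $m$, since bidding $m$ earns $z-m$, which is no more than her payoff under the script. Hence the stage either fails or is a discrepancy for every opponent. Counting up to the last active block, this happens in each slot at most
$$2\rho k'+2\rho k'+1\le5\rho k'\le\tau W$$
times in the window.

If $A$ blocks are active and $A'=\min\{A,\tau W\}$, her total trading payoff in the window is therefore at most
$$L_1\big[(A-A')u+A'B\big]\le L_1W\big[(1-\tau)u^++\tau B\big]\le L_1W(U+\varepsilon_0).$$
By repeated halving, any initial sequence of blocks splits into such windows and at most $2k_0$ further blocks. Compliance earns $L_1U$ in the trading slots of all but finitely many blocks. Report slots change the comparison by at most $(m+1)L_0/L$ per stage. Thus (1) holds with $\varepsilon=2\varepsilon_0$. $\square$

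### 3.2 The Lower Bounds

Put $\eta=\varepsilon/\rho$. We first reduce to one-stage constraints. They resemble the honesty and obedience constraints of Myerson (1982), with disobedience weighted by $\rho$.

A *correction* for $i$ is a map $\psi:V^n\to V$. For randomized profiles we allow only corrections that depend on $x_i$ alone. Its gain is
$$G_\psi(z,x)=u_i(z,\psi(x),x_{-i})-u_i(z,x).$$

**Lemma 3.7** *Given an $\varepsilon$-learning equilibrium for $F_\rho$, there is for each state $v$ a distribution on bid profiles, with expectation $E_v$, such that $U_i(v)=E_vu_i(v_i,x)$ satisfies $U_i(v)\ge-\varepsilon$ and*
$$E_v\big[u_i(z,x)+\rho G_\psi(z,x)\big]\le U_i(z,v_{-i})+\varepsilon \tag{4}$$
*for all $i,v,z,\psi$. In particular, $E_vG_\psi(v_i,x)\le\eta$.*

**Proof:** For a set of stages $D$, let $J_D$ give a fixed signal on $D$ and the correct signal elsewhere. Let $P_t^v(x)$ be the probability that compliant bidders play $x$ at stage $t$, in state $v$ under $J_D$. It depends on $D$ only through the stages before $t$.

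Put each stage in $D$ independently with probability $\rho$. Then $(\mathbf 1_D(t)-\rho)P_t^v(x)$ is a bounded martingale difference sequence, so its averages tend to $0$ almost surely. Fix $D$ such that this holds for all $v,x$, and $J_D\in F_\rho$.

In state $(z,v_{-i})$, let $i$ run her algorithm with value $v_i$. At stages in $D$ she submits $\psi(x)$, while recording the uncorrected bid in the algorithm's history. For a pure profile every correction is feasible, because the opponents' bids are determined by $v$ and $D$. All signals are as under compliance in state $v$. Her expected average payoff is therefore
$$\frac1T\sum_{t\le T}\sum_xP_t^v(x)\big[u_i(z,x)+\rho G_\psi(z,x)\big]+o(1). \tag{5}$$
Take a sequence of horizons along which $\frac1T\sum_{t\le T}P_t^v$ converges for every $v$. Then (1) gives (4). Always bidding $0$ gives $U_i(v)\ge-\varepsilon$. $\square$

The plan for Theorem 3.2 is as follows. Small regret forces the losing bidder's payoff to be small. Truthfulness forces the price to stay near her value. She can then profit by pretending and buying at failed stages, unless her share of the good grows steadily with her value. That growth makes her payoff too large.

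Let $\lambda=1$ for pure profiles and $\lambda=\ln(1/\rho)$ for randomized ones. We may assume $\eta\le\sqrt\rho\,m/\lambda$, since otherwise the theorem holds. Choose $h$ and $K$ afresh:
$$h=\max\{2,\lceil\lambda\sqrt\rho\,m\rceil\},\qquad K=\lfloor m/h\rfloor,\qquad w=Kh.$$
For suitable $m_0$ and $\rho_0$ we have
$$10^4\le K\le\rho^{-1/2},\quad w\ge m/2,\quad n\varepsilon\le\eta\le\lambda^2\eta\le h,\quad (K+1)\varepsilon\le h.$$
In the randomized case we also have $H_K=\sum_{j\le K}1/j\le\lambda$.

Write $(a,b)$ for the state $(ah,bh,0,\dots,0)$. Let $q_0=1-q_1-q_2$, and let $q_i(a,b)=E_{a,b}\,q_i$. Each bidder with value $0$ has payoff at least $-\varepsilon$, so
$$E_{a,b}[q_0M]\le\eta. \tag{6}$$

The next lemma raises bids to a floor, a technique of Feldman, Lucier, & Nisan (2016) and Bergemann, Brooks, & Morris (2017). Agrawal (2026) and Chemla (2026) prove related estimates. We need one with no additive grid error and with polynomial dependence on the gap between the values.

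**Lemma 3.8** *For $0\le b<a\le K$,*
$$U_2(a,b)\le E_{a,b}\big[(bh-M)^+\mathbf 1\{q_1<1\}\big]\le\frac{16\eta b}{a-b}.$$

**Proof:** The first inequality is immediate, and so is the case $b=0$. Let $y=bh>0$ and $g=(a-b)h\ge2$. Let $G_i(r)$ be the gain from replacing $x_i$ by $\max\{x_i,r\}$, and put
$$Z=\sum_{r=1}^{y-1}\big(G_1(r)+G_2(r)\big)+\tfrac12G_1(y).$$
Then $E_{a,b}Z\le2y\eta$. For $r\le y$, we have $G_i(r)\ge0$ if $r\le M$, and $G_i(r)=v_i-r-u_i$ if $r>M$. So $Z\ge0$ when $M\ge y$.

Suppose $d=y-M\ge1$. The terms with $M<r<y$ add up to
$$(d-1)(g+d-u_1-u_2)\ge(d-1)(1-q_1)g.$$
If $q_1=1$, then $M\ge1$, and $G_2(M)=d/2$ cancels $\frac12G_1(y)=-d/2$. So $Z\ge0$. Otherwise $q_1\le1/2$, and
$$Z\ge\frac{(d-1)g}2+\frac{g-d}4\ge\frac{d(g-1)}4\ge\frac{dg}8.$$
Taking expectations proves the lemma. $\square$

**Lemma 3.9** *Let $S(b)=E_{K,b}(bh-M)^+$. With indices ranging over $0,\dots,K-1$,*
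$$\sum_bS(b)\le17Kh,\qquad\sum_{a,b}q_0(a,b)\le37K.$$

**Proof:** Consider first a pure profile, with values $z=ah\ge y=bh$. The regrets $r_i=B_i-u_i$ have expectations at most $\eta$, and
$$r_1+r_2+2\ge q_0(z-M)+(y-M)^+.$$
For $M\ge z$, this holds because the right side is nonpositive. For $M<z$, it follows from $B_1\ge z-M-1$, $B_2\ge(y-M)^+-1$ and $u_1+u_2\le(1-q_0)(z-M)$. By (6),
$$z\,q_0(a,b)+E_{a,b}(y-M)^+\le3\eta+2\le4h.$$
Thus $S(b)\le4h$. By symmetry, $q_0(a,b)\le4/\max\{a,b\}$ for $(a,b)\ne(0,0)$. There are $2j+1$ pairs with maximum $j$, so the second sum is at most $12K$.

Now consider a randomized profile. We have $yq_0\le(y-M)^+\mathbf 1\{q_1<1\}+q_0M$. For $1\le b<a$, Lemma 3.8 and (6) give
$$q_0(a,b)\le\frac{16\eta}{(a-b)h}+\frac\eta{bh}.$$
These pairs contribute at most $17K\eta H_K/h\le17K$, and so do their mirror images. At most $3K$ pairs remain.

In state $(K,b)$, bidder 2 may correct every bid to $y-j$, where $1\le j<y$. Hence
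$$j\Pr(M<y-j)\le U_2(K,b)+\eta\le\frac{16\eta K}{K-b}.$$
Bounding the first $h$ terms by $1$, we get
$$S(b)=\sum_{j=0}^{y-1}\Pr(M<y-j)\le h+\frac{16\eta KH_K}{K-b}.$$
So $\sum_bS(b)\le Kh+16\eta KH_K^2\le17Kh$. $\square$

**Proof of Theorem 3.2:** We first show that the price is often near the lower value. This is a discrete form of the payment identity of Myerson (1981).

With no correction, (4) gives $U_1(a+1,b)\ge U_1(a,b)+hq_1(a,b)-\varepsilon$. Hence $U_1(K,b)\ge h\sum_{a<K}q_1(a,b)-h$. Adding the corresponding bound for bidder 2 and using Lemma 3.9,
$$\sum_{b<K}\big[U_1(K,b)+U_2(b,K)\big]\ge hK(K-39).$$
Let $X(b)=E_{K,b}(\min\{M,w\}-bh)^+$, and define $X'(b)$ in the same way at $(b,K)$. We have
$$U_1(K,b)\le E_{K,b}(w-M)^+=w-bh+S(b)-X(b),$$
and symmetrically for bidder 2. Therefore
$$\sum_{b<K}\big(X(b)+X'(b)\big)\le hK(K+1)+34Kh-hK(K-39)=74Kh.$$
Exchanging the two bidders if necessary, assume $\sum_bX(b)\le37Kh$. Call $b<K/2$ *good* if $X(b)\le300h$. At least $K/4$ indices are good. For each of them, Markov's inequality gives $\Pr(M<(b+600)h)\ge1/2$ in state $(K,b)$.

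Next we bound the share of bidder 2. Write $U(b)=U_2(K,b)$ and $q(b)=q_2(K,b)$. Let $a=\lfloor5K/6\rfloor$ and $b\le2K/3$. By Lemma 3.8 and (4),
$$80\eta\ge U(a)\ge U(b)+(a-b)h\,q(b)-\varepsilon\ge\frac w7q(b)-2\varepsilon.$$
Hence
$$q(b)\le600\eta/w\le0.06\qquad(b\le2K/3). \tag{7}$$

Finally, fix $b<K/2$. Let bidder 2 have value $(b+1000)h$ and imitate the value $bh$. Let $R(b)$ be the positive part of her expected gain from correcting every bid to $(b+600)h$. If $b$ is good, then
$$R(b)\ge200h-U(b)-1000h\,q(b)\ge200h-16h-60h\ge100h.$$
Applying (4) in both directions gives
$$U(b+1000)\ge U(b)+1000h\,q(b)+\rho R(b)-\varepsilon,$$
$$U(b)\ge U(b+1000)-1000h\,q(b+1000)-\varepsilon.$$
Thus
$$1000h\,\big[q(b+1000)-q(b)\big]\ge\rho R(b)-2\varepsilon.$$
Sum over $b<K/2$. The left side telescopes, leaving $1000$ positive terms, each covered by (7). Since $\varepsilon\le\rho h$,
$$6\cdot10^8\,\frac{h\eta}w\ge25\rho hK-2\rho hK.$$
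So $\eta=\Omega(\rho w^2/h)$, that is, $\varepsilon=\Omega(\rho^2m^2/h)$. As $h\le2\max\{1,\lambda\sqrt\rho\,m\}$, both assertions follow. $\square$

Under (2), different bidders may attain their lower limits at different horizons, so Lemma 3.7 is unavailable. Formula (5) still applies.

**Proof of Theorem 3.3:** Use the pattern $J_D$ from the proof of Lemma 3.7. Here states list actual values, omitted values are $0$, and a bidder's *total payoff* is the lower limit of her average payoffs. Each total payoff is at least $-\varepsilon$.

In state $(m,m-2)$, (2) and (5) show that the average regret $r_1$ of bidder 1 has lower limit at most $\eta$. Whenever $u_2>0$ we have $q_1\le1/2$, and so $r_1\ge(m-2-M)/2\ge u_2/2$. Hence bidder 2 has total payoff at most $2\eta$.

Let her instead imitate value $0$ and play best replies on $D$. Her uncorrected payoffs are at least those of value $0$. By (2) and (5), along the play of state $(m,0)$ the average of $B_2(m-2,x)$ has lower limit at most $(2\eta+2\varepsilon)/\rho\le4\varepsilon/\rho^2$. Since $u_1\le m-M\le B_2(m-2,x)+3$, the total payoff of bidder 1 in state $(m,0)$ is at most $3+4\varepsilon/\rho^2$.

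When all values are $0$, payoffs sum to $-M$, so the average price has upper limit at most $n\varepsilon$. Along that play, a bidder with value $m$ would earn at least $(m/n)(1-M)$ at each stage. Bidder 1 can produce that play in state $(m,0)$ by imitating value $0$. Therefore
$$m/n-m\varepsilon\le3+4\varepsilon/\rho^2+\varepsilon,$$
which implies the theorem. $\square$

### 3.3 Arbitrarily Timed Failures

**Proof of Theorem 3.4:** *The lower bound in (a).* Suppose $\delta=\varepsilon/m<\rho/2000$. States again list actual values. Let $x^v$ be the compliant play in state $v$ without failures.

Let $v'$ differ from $v$ at most in coordinate $i$. Let $Q$ be a set of stages of upper density $d$, each with a bid for $i$ different from her bid in $x^{v'}$. We claim that, under some pattern in $\overline F_\rho$, compliance in state $v$ gives $x^v$, while $i$ can produce $x^{v'}$ with the alternative bids on a set $D\subseteq Q$ of upper density $\min\{\rho,d\}$.

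To see this, choose $D$ greedily subject to $|D\cap[1,t]|\le\rho t$. If $x^v\ne x^{v'}$, delete the stages up to their first difference. At $t\in D$, the pattern reports the signal of $x^{v'}(t)$, unless the history of bids is an initial segment of $x^v$. In all other cases it reports correctly. This proves the claim.

Taking $v'=v$, we see that in every state, the stages at which a given bidder has regret at least $m/20$ have upper density at most $20\delta$.

In state $(m,\lfloor m/2\rfloor)$, bidder 1 has such a regret whenever $u_2>0$. So the average payoff of bidder 2 has upper limit at most $10\varepsilon$. Let her imitate value $0$, with alternative bid $M+1$ whenever $M\le0.4m$. She earns at least $m/20$ on $D$, and asymptotically loses at most $\varepsilon$ per stage elsewhere. Thus $\min\{\rho,d\}\,m/20\le12\varepsilon$, and $d\le240\delta$. In state $(m,0)$, the average payoff of bidder 1 therefore has upper limit at most $0.6m+240\varepsilon$.

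In state $(\lfloor m/5\rfloor,0)$, at every stage one of the following holds:

1. Bidder 1 wins alone at a price of at most $m/4$.
2. She wins alone at a higher price, or $q_1\le1/2$ and $M\le m/20$. Her regret is then at least $m/20$.
3. We have $q_1\le1/2$ and $M>m/20$. Her opponents then lose at least $m/40$ in total.

The last two cases have upper density at most $20\delta+40n\delta\le0.025$. By imitating $\lfloor m/5\rfloor$ in state $(m,0)$, she asymptotically earns at least $0.73m$ per stage. This exceeds $0.6m+241\varepsilon$, contradicting (1).

*The upper bound in (a).* After $t$ stages, bid $m$ if more than $2\rho t$ signals have shown a winning bid strictly between $0$ and $m$. Otherwise bid $0$. After any finite initial phase, compliant bidders eventually all bid $0$. A deviator improves on this only by bidding strictly between $0$ and $m$ while all opponents bid $0$. She can do so at most $3\rho T+o(T)$ times in $T$ stages, gaining at most $m$ each time.

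*Part (b).* Run RunnerUp, shifting the slots of each block cyclically by a common, independent, uniform amount. Fix a pattern in $\overline F_\rho$. A given slot fails in a given block with probability equal to the fraction of failed stages in that block, independently across blocks. By the strong law of large numbers, almost surely every slot fails with upper frequency at most $\rho$. The proof of Theorem 3.1 uses nothing else about the pattern. Its bound therefore holds almost surely, even against a deviator who knows all the shifts, and Fatou's lemma gives (1). $\square$

## 4 Scope and Applicability

When values are scaled to $[0,1]$, the optimal incentive to deviate in Theorems 3.1 and 3.2 is of order $\rho^2m$ until the grid has about $\rho^{-1/2}$ points. Beyond that it is of order $\rho^{3/2}$, and RunnerUp attains this by distinguishing only $O(\rho^{-1/2})$ levels. The lower bound places no restriction on outcomes, so giving up welfare or revenue would not improve the order.

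RunnerUp needs a bound on $\rho$ and a numbering of the bidders, and it uses bids above values. Its guarantees concern long-run averages. We have not tried to make the constants small.

The exponent $3/2$ in the lower bound is proved under (1). The same proof works under (2) if the expected empirical distribution of compliant play converges for every state and pattern, since all payoffs in Lemma 3.7 then converge. For oscillating play under (2) we prove only Theorem 3.3. We also leave open whether randomization really saves a logarithmic factor, and whether independent private coins can replace the common input in Theorem 3.4(b).
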